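# Graph-Independent Regret for Cooperative Multiplayer Bandits with Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked multiplayer bandit, $M$ servers select among $N$ sensors, messages travel one link per time slot, and servers that select the same sensor earn nothing. The known regret bounds for this model grow with a spectral index of the network. Some such dependence looks unavoidable, since distant servers must agree on who takes which sensor. We show that it can be removed. On every connected network, a collision-free algorithm attains regret $O(\sqrt{MNT\ln(NT)})$ over $T$ slots, which is the centralized minimax rate up to a logarithm. Given a lower bound $\gamma$ on the gap below the $M$-th best sensor, a second algorithm attains the centralized logarithmic rate with an additive term $O(N\gamma^{-2}\ln^4N)$. For $N=2M$ and a constant gap, a path is therefore as good as a complete graph up to logarithms, whereas a network without links forces regret $\Omega(M^{3/2}/\sqrt{\ln M})$.

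## I. Introduction

Edge servers in an Internet of Things (IoT) system collect data from sensors whose data rates must be learned by trial. Neighboring servers can share what they learn, but they also compete, because a transmission fails when two servers select the same sensor.

Chen, Cai, Zhang and Yu [1] model this as a multiplayer multi-armed bandit on a graph. For their algorithm DC-ULCB they state the reward regret bound

$$(N+M^2)\Big(\frac{8\ln MT}{\Delta_{\min}^2}+M\epsilon_g+O(1)\Big),\qquad \epsilon_g=\sqrt M\sum_{x=2}^M\frac{|\lambda_x|}{1-|\lambda_x|},$$

where $\Delta_{\min}$ is the smallest difference between distinct mean rates and the $\lambda_x$ are the eigenvalues of the gossip matrix. On a path, $\epsilon_g=\Omega(M^{5/2})$. Their simulations, however, show only small gains from adding links to a moderately connected graph. This suggests a question: *does the optimal regret depend on the network at all, provided the network is connected?*

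Collisions give a reason to expect that it does. The servers have to cover the $M$ best sensors exactly once, which is a global constraint. On a path, a message needs $M-1$ slots to cross the network, and waiting for it can cost regret of order $M^2$. Dividing the sensors among local groups helps only in part. At time $t$ a group has about $t$ servers, and a random share of the sensors contains $t\pm\sqrt t$ of the best ones. A fraction $t^{-1/2}$ of the servers is then misplaced, which sums to $M^{3/2}$ over the first $M$ slots.

We get past this obstacle by sampling a distant group's sensors instead of waiting for its messages. In $t$ slots, a team of $t$ servers can sample about $t^2$ sensors. A pool of that size has a surplus of about $t$ good sensors, which is the number the team can occupy. If the team can infer which sensors the other servers leave free, the misplaced fraction falls to about $1/t$. The difficulty is to make this inference from noisy samples that the other servers never see.

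Our contributions are the following. (i) We give a collision-free algorithm, DC-Merge, that needs no knowledge of the gaps and has regret $O(\sqrt{MNT\ln(NT)})$ on every connected graph. (ii) As our main result, we give an algorithm, DC-Scout, whose regret on every connected graph is of the centralized logarithmic order plus a term nearly linear in $N$. It uses a lower bound on the gap. (iii) We prove that this guarantee is impossible when the network splits into small components.

Sec. II reviews earlier work and Sec. III sets up the model. Sec. IV presents the algorithms and their analysis, Sec. V compares the bounds, and Sec. VI concludes. The proofs are in the appendices.

## II. Related Work

In the centralized problem, [3] proves a logarithmic lower bound. For Bernoulli rates with $\mu_M$ bounded away from $0$ and $1$, it has order $\sum_{i>M}\ln T/(\mu_M-\mu_i)$. The centralized minimax regret is $\Omega(\sqrt{MNT})$ when $N/M$ is a sufficiently large integer and $T\ge N$ [4].

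The closest works are [2] and [1], which combine collisions with a communication graph. Both use running consensus, and both bounds contain a term of order at least $NM\epsilon_g$. Without collisions, [5] improves the dependence on the spectral gap, and [6] obtains individual regret bounds independent of the graph. In that setting all agents may play the same arm, so no assignment has to be found.

Another line of work dispenses with the graph by signaling through collisions [7], [8], [9]. We do not use this channel. With neither links nor collision feedback, [10] obtains regret $O(MN^{11/2}\sqrt{T\ln T})$ from shared randomness, and [11] shows that the centralized gap-dependent rate is unattainable for all gaps at once.

We borrow several ideas. Passing a square-root surplus up a dyadic hierarchy is classical in random matching [12], [13], where the data are known exactly. Shared random decision boundaries make independent learners agree in [10] and [14], and exponential shifts control near-ties in [15]. Our subroutines adapt successive elimination [16], [17] and the practice of exploring only in place of the weakest selected arms [3], [8]. To our knowledge, the teams that reconstruct distant decisions by resampling are new, as are graph-independent bounds of this order under collisions.

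## III. Model Description

There are $M\ge2$ servers on a graph $G$, connected unless stated otherwise, and $N>M$ sensors. In slot $t\le T$, server $k$ selects a sensor $i^k(t)$, observes its data rate, and exchanges messages with its neighbors. The rates $a_i^k(t)\in[0,1]$ are independent over $i$, $k$ and $t$. Their law depends only on $i$ and has unknown mean $\mu_i$.

Let $\eta^k(t)=1$ if no other server selects $i^k(t)$ in slot $t$, and let $\eta^k(t)=0$ otherwise. As in [1], [2], a colliding server earns nothing but still observes the rate. Like the main loop of DC-ULCB, the algorithms considered here never use $\eta^k(t)$.

For the analysis, index the sensors so that $\mu_1\ge\dots\ge\mu_N$. Sensors $1,\dots,M$ are *good* and the others are *bad*. The reward regret is

$$\mathrm{RR}_T=T\sum_{i=1}^M\mu_i-\sum_{t=1}^T\sum_{k=1}^M\mu_{i^k(t)}\eta^k(t).$$

We write

$$\Delta_i=\mu_M-\mu_i,\qquad \Delta=\Delta_{M+1},\qquad \Gamma=\sum_{i>M}\frac1{\Delta_i},$$

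with $\Gamma=\infty$ if $\Delta=0$. Throughout, $L=\lceil20\ln N\rceil$, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

As in [10], [11], the servers agree on a strategy and a random seed in advance. The strategy may depend on $G$, $N$ and $T$. This setup involves no sensor observations and is not charged to the regret.

## IV. Algorithm Design

Each algorithm consists of a warm-up, which produces a set of $M$ sensors, followed by a closing run that corrects this set.

### A. Initialization Scheme

The vertices of any finite connected graph can be ordered so that consecutive vertices are at distance at most $3$ [18]. We number the servers in such an order and call a set of consecutive servers a *segment*.

Every server forwards each observation once, when it first learns it. The members of a segment of size $g$ therefore learn each other's observations within $3g$ slots. A link carries $O(M)$ observations per slot.

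### B. Swap Procedure

The procedure Swap is run by a segment of $g$ servers on a *pool* $P$ of sensors. It maintains a set $S\subseteq P$ of $g$ *incumbents*, one per server, and a set $W$ of *challengers*, initially $P\setminus S$. Given a positive integer $\ell$, put $\alpha_j=2^{-j}$ and $n_j=\ell4^j$.

**Algorithm 1: Swap, stage $j=1,2,\dots$**

1. Select $S$ for $n_j$ slots, and let $\hat\mu_b$ be the resulting sample mean of each $b\in S$. Then wait $3g$ slots.
2. Let $B=\{b\in S:\hat\mu_b\le\min_S\hat\mu+10\alpha_j\}$ and $c=\min\{|B|,|W|\}$. If $c>0$, then $c$ servers whose incumbents lie in $B$ go through $W$ cyclically, taking $c$ distinct sensors per slot, until each $i\in W$ has $n_j$ fresh samples. Call their mean $\hat\mu_i$. Then wait $3g$ slots.
3. While some $i\in W$ and $b\in S$ satisfy $\hat\mu_i>\hat\mu_b+2\alpha_j$, exchange them. Then delete from $W$ every $i$ with $\hat\mu_i<\min_S\hat\mu-2\alpha_j$.

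A server that is waiting, or has no sample to take, selects its incumbent. All free choices follow a fixed common rule, so the segment never has a collision. Slots that are not waiting slots are called *sampling slots*.

Let $\mathrm{opt}(P)$ be the sum of the $g$ largest means in $P$. The *deficit* of a set of $g$ sensors is $\mathrm{opt}(P)$ minus the sum of its means. A run is *clean* if every estimate of every stage $j$ is within $\alpha_j$ of its mean. In this definition, an interrupted stage is imagined to be completed.

**Lemma 1.** *In a clean run of $t$ slots, the following hold.*

1. *The deficit of $S$ never increases, and at the start of stage $j$ it is at most $8g\alpha_j$.*
2. *Each sampling slot can be given a charge that bounds both the deficit of $S$ and the deficit of the set selected in that slot. The charges sum to at most $200\sqrt{\ell g|P|t}$.*
3. *If $g=M$ and $P$ contains all sensors, the charges also sum to $O(\ell\Gamma)$.*

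The *closing run* is Swap with all servers, all sensors and $\ell=\lceil\ln(NT)\rceil$, continued until time $T$. Appendix A shows that, from an initial set of deficit $\delta_0$, its expected regret is

$$O\Big(\min\big\{\sqrt{MNT\ln(NT)},\ \Gamma\ln(NT)\big\}+M+M\delta_0\ln N\Big).\tag{1}$$

An arbitrary initial set can have $\delta_0$ of order $M$. The warm-ups reduce $\delta_0$ cheaply.

### C. DC-Merge Algorithm

The seed arranges the sensors in a uniformly random order. The segment of servers $a+1,\dots,b$ receives as its pool the sensors in positions $\lfloor aN/M\rfloor+1,\dots,\lfloor bN/M\rfloor$. Each server starts with one incumbent from its own pool. Let $H=\lceil\log_2M\rceil$.

**Algorithm 2: DC-Merge**

1. In epoch $p=0,\dots,H-1$, divide the servers into consecutive segments of size $2^p$, the last possibly shorter. Each segment runs Swap afresh on its pool, with $\ell=L$ and its current incumbents, for $t_p=48L2^p$ slots.
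2. Perform the closing run from the current incumbents.

Servers in a newly merged segment learn each other's incumbents during their first wait.

### D. DC-Scout Algorithm

DC-Scout takes a parameter $\gamma\in(0,1]$. If $M<2048L$, it starts the closing run at once from any set of $M$ sensors. Assume from now on that $M\ge2048L$.

*Scores.* The seed supplies independent exponential variables $\xi_i$ of mean $1$. The *score* of sensor $i$ is

$$\nu_i=\mu_i-\sigma\xi_i,\qquad \sigma=\frac{\gamma}{2L}.$$

Scores are almost surely distinct. Since $\xi_i$ is known, estimating $\nu_i$ is the same as estimating $\mu_i$.

*Pools.* Put $m_d=M2^{-d}$, and let $J\ge1$ be the largest $d$ with $m_d\ge1024L$. Take a complete binary tree of depth $J$. The seed sends each sensor to a uniformly random leaf, independently of everything else. The pool $P_v$ of a node $v$ consists of the sensors sent to the leaves of its subtree.

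*Spans and teams.* Define

$$r_d=16\sqrt{Lm_d},\qquad s_0=M,\qquad s_d=\lfloor m_d-r_d\rfloor\quad(1\le d\le J).$$

A node at depth $d$ has a *span*, which is a segment of $s_d$ servers. The root's span contains all servers. The span of an internal node is divided into three segments: the spans of its two children, and its own *team* of $f_d=s_d-2s_{d+1}$ servers. A leaf's team is its whole span, so $f_J=s_J$. Every server belongs to exactly one team.

Up to an error of $2$, we have $f_0=\sqrt2\,r_0$ and $f_d=(\sqrt2-1)r_d$ for $0<d<J$. Also $2r_J\le m_J<2\sqrt2\,r_J$. Hence, at every depth,

$$512L\le r_d\le m_d/2,\qquad r_d/3\le f_d\le2r_d.\tag{2}$$

*Targets.* For $v$ at depth $d$, let $S_v$ be the $s_d$ sensors of highest score in $P_v$, and let $\theta_v$ be the lowest score in $S_v$. The *target* of the span of $v$ is $S_v$. The target of its team is $A_v=S_v\setminus(S_{v'}\cup S_{v''})$, where $v'$ and $v''$ are the children of $v$. At a leaf, $A_v=S_v$.

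**Lemma 2.** *Let $\gamma\le\Delta$. With probability $1-O(N^{-2})$ over the seed, every node $v$, at depth $d$, satisfies the following.*

1. *We have $s_d\le|P_v|\le3N2^{-d}$, all sensors of $S_v$ are good, and $S_v\subseteq S_u$ if $u$ is the parent of $v$.*
2. *For every $0<x\le\sigma$, at most $24r_dx/\sigma+2L$ sensors of $P_v$ have scores within $x$ of $\theta_v$.*

By the first part, the sets $A_v$ partition the good sensors, and each has the size of its team. The second part is the reason for the exponential perturbation. Even if all good sensors have the same mean, the number of scores near $\theta_v$ is governed by $r_d$ rather than $m_d$. A team can therefore afford to locate this boundary almost exactly.

**Algorithm 3: Select$(P,s)$, run by a team at depth $d$**

Start with candidates $C=P$ and accepted set $A=\emptyset$. For $j=0,\dots,j_d$, where $j_d=\lceil\log_2(r_d/L)\rceil$, put $\beta_j=\sigma2^{-j}/4$ and do the following.

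1. Take $\lceil L/\beta_j^2\rceil$ fresh samples of each candidate, dividing the work evenly and ignoring collisions. Wait $3f_d$ slots, and form the estimates $\hat\nu_i$.
2. Let $\hat\theta$ be the $(s-|A|)$-th largest estimate in $C$. Move to $A$ the candidates with $\hat\nu_i>\hat\theta+2\beta_j$, and discard those with $\hat\nu_i<\hat\theta-2\beta_j$.

Return $A$ together with any $s-|A|$ remaining candidates.

For a sufficiently large absolute constant $C_0$, define the deadlines

$$\tau_d=\Big\lceil\frac{C_0N2^{-d}L^3}{\gamma^2r_d}\Big\rceil,\qquad u_d=\tau_d+3s_d.$$

They satisfy $u_J<\dots<u_0$.

**Algorithm 4: DC-Scout**

The following steps run in parallel for all nodes $v$, where $d$ is the depth of $v$.

1. In slots $1,\dots,\tau_d$, the team of $v$ uses Select to compute an estimate $\hat S_v$ of $S_v$. If $v$ is internal, the team also computes its own estimates $\tilde S_{v'}$ and $\tilde S_{v''}$ of $S_{v'}$ and $S_{v''}$. A call whose pool is too small, or that misses the deadline, returns an arbitrary set of the required size.
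2. In slots $\tau_d+1,\dots,u_d$, the team selects $f_d$ distinct sensors from $\hat S_v\setminus(\tilde S_{v'}\cup\tilde S_{v''})$, or from $\hat S_v$ at a leaf. Meanwhile the whole span of $v$ learns $\hat S_v$.
3. If $d\ge1$, then in slots $u_d+1,\dots,u_{d-1}$ the span of $v$ selects $\hat S_v$, one sensor per server.

After slot $u_0$, all servers perform the closing run from the root's estimate.

**Lemma 3.** *Fix a seed for which the conclusions of Lemma 2 hold. With probability $1-O(N^{-2})$, every team meets its deadline, and every set returned by Select differs in $O(L)$ sensors from the set it estimates.*

### E. Regret Analysis

**Theorem 1.** *On every connected graph, DC-Merge has no collisions and satisfies*

$$\mathbb E[\mathrm{RR}_T]=O\Big(\min\big\{\sqrt{MNT\ln(NT)},\ \ \Gamma\ln(NT)+M\sqrt N\ln N\big\}\Big).$$

For $N=2M$, the additive term is essentially the $M^{3/2}$ cost of local pools described in Sec. I. Our main theorem makes it nearly linear.

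**Theorem 2.** *On every connected graph and every instance with $\Delta\ge\gamma$, DC-Scout satisfies*

$$\mathbb E[\mathrm{RR}_T]=O\Big(\sum_{i>M}\frac{\ln(NT)}{\mu_M-\mu_i}+\frac{N\ln^4N}{\gamma^2}\Big).$$

No separation is required among the good sensors or among the bad ones. Taking $\gamma=1/\ln N$ gives an untuned algorithm with additive term $O(N\ln^6N)$ whenever $\Delta\ge1/\ln N$. If $\gamma$ exceeds a positive gap $\Delta$, only the additive term suffers, because the warm-up has fixed length and (1) holds from any initial set.

The topology of a connected network thus matters little. The links themselves are nevertheless needed.

**Theorem 3.** *Let $M$ be sufficiently large, $N=2M$ and $T\ge M^4$. Suppose every component of $G$ has at most $q$ servers. For every algorithm that does not use the collision indicators, there is an instance with deterministic rates in $\{0,1\}$ and $\Delta=1$ on which*

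$$\mathbb E[\mathrm{RR}_T]=\Omega\Big(\frac{M^{3/2}}{q\sqrt{\ln M}}\Big).$$

At $T=M^4$, Theorem 2 gives regret $O(M\ln^4M)$ for these same instances on any connected graph.

## V. Comparison of Bounds

The table gives the orders of the upper bounds on a path, with $N=2M$ and $\Delta$ bounded below by a known constant.

| Algorithm | Coefficient of $\ln T$ | Additive term |
|---|---|---|
| DC-ULCB [1] | $M^2/\Delta_{\min}^2$ | at least $M^{11/2}$ |
| coop-UCB2-selective-learning [2] | $M/\Delta_{\min}^2$ | at least $M^{9/2}$ |
| Closing run alone | $M$ | $M^2\ln M$ |
| DC-Merge | $M$ | $M^{3/2}\ln M$ |
| DC-Scout | $M$ | $M\ln^4M$ |

The last row is optimal up to logarithms even on the complete graph. A coefficient of order $M$ is necessary by [3]. Moreover, if a random half of the sensors have rate $1$ and the rest have rate $0$, the first slot alone costs at least $M/2$ in expectation.

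The first two algorithms use only running consensus and need less setup than ours. The comparison shows that their dependence on the network is not forced by collisions or by the speed of messages.

## VI. Conclusion

Collisions require a global assignment of sensors, but the servers need not wait for global communication to find one. Every connected network supports the centralized minimax rate up to a logarithm. For a known constant gap, it also supports the centralized logarithmic rate with a nearly linear additive term.

Our constants are large, and we have not analyzed fairness regret. It remains open whether the additive term of Theorem 2 can be attained without knowing $\gamma$, and whether $\gamma^{-2}$ can be improved to $\gamma^{-1}$.

## Appendix A: Proof of Lemma 1 and of (1)

Let $y=\min_{b\in S}\mu_b$, and let $\theta$ be the $g$-th largest mean in $P$. In a clean run, every exchange replaces an incumbent by a strictly better sensor, so the deficit never increases. A deleted sensor is strictly worse than all $g$ incumbents, so $S\cup W$ always contains an optimal $g$-subset $S^*$ of $P$.

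At the start of stage $j$,

$$|\mu_i-y|\le8\alpha_j\quad(i\in W),\qquad y\le\theta\le y+8\alpha_j.\tag{3}$$

The first inequality is trivial for $j=1$. For $j>1$, step 3 of the previous stage left every challenger with $|\hat\mu_i-\min_S\hat\mu|\le2\alpha_{j-1}$, which gives $|\mu_i-y|\le4\alpha_{j-1}$. The bound on $\theta$ follows because $S^*$ either equals $S$ or contains a challenger.

Every $b\in S\setminus S^*$ has $\mu_b\le\theta\le y+8\alpha_j$, and hence lies in $B$. Also $S^*\setminus S\subseteq W$. Thus $|S^*\setminus S|\le c$, and by (3) the deficit of $S$ is at most $8c\alpha_j$. This proves part 1.

Every $b\in B$ has $\mu_b\le y+12\alpha_j$, so selecting a challenger in its place loses at most $20\alpha_j$. We may therefore charge $28c\alpha_j$ to each sampling slot of stage $j$. If $c>0$, there are $n_j+\lceil n_j|W|/c\rceil\le3n_j|W|/c$ such slots. The stage is charged at most

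$$\min\{84\,\ell\,|W|\,2^j,\ 28\,g\,t\,2^{-j}\}.\tag{4}$$

Since $\sum_j\min\{a2^j,b2^{-j}\}\le4\sqrt{ab}$, part 2 follows.

For part 3 we may assume $\Delta>0$. Then $S\cup W$ contains all good sensors, so it contains exactly $|W|$ bad ones. By (3), each of these has $\Delta_i\le16\alpha_j$. Summing the first term of (4) gives at most

$$84\ell\sum_{i>M}\ \sum_{j:\,2^j\le16/\Delta_i}2^j=O(\ell\Gamma).$$

To prove (1), we use Hoeffding's inequality: an average of at least $\ell/\alpha^2$ fresh samples errs by more than $\alpha$ with probability at most $2e^{-2\ell}$. The closing run forms at most $NT$ estimates. It is therefore unclean with probability at most $2/(NT)$, which contributes at most $2$ to the expected regret. In a clean run, the sampling slots are covered by parts 2 and 3. By part 1, the waiting slots cost at most

$$6M\sum_{j\ge1}\min\{\delta_0,8M2^{-j}\}=O(M+M\delta_0\ln N).\qquad\square$$

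## Appendix B: Proof of Theorem 1

Pools of different segments are disjoint, so there are no collisions.

Let $\kappa_p=\sum_{i\le M}\mu_i-\sum_P\mathrm{opt}(P)\ge0$, where the second sum runs over the pools of epoch $p$. For a segment of size $g$, the number $X$ of good sensors in its pool is hypergeometric. Its mean is within $1$ of $g$ and its variance is at most $g+1$, so $\mathbb E|X-g|\le3\sqrt g$. The best $g$ sensors of the pool omit only $(X-g)_+$ of its good sensors. There are at most $2M2^{-p}$ segments, and hence

$$\mathbb E\kappa_p\le6M2^{-p/2}.$$

Stage $j\ge2$ can begin in epoch $p$ only if $L4^{j-1}<t_p$. Thus each run has at most $1+\log_4(48M)\le L$ stages, and at most $6L2^p=t_p/8$ waiting slots. All warm-up runs are clean except with probability at most $2HLNe^{-2L}\le1/N$. This exceptional event adds at most $1$ to each expected total deficit and to the expected regret of each slot.

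Let $\rho_p$ be the deficit of the set of all $M$ incumbents after epoch $p$, measured against the good sensors. Let $\rho_{-1}\le M$ be its initial value. By Lemma 1 and the Cauchy–Schwarz inequality, the charges of a clean epoch total at most $200\sqrt{LMNt_p}$. Each run has at least $7t_p/8$ sampling slots, and each of them is charged at least the final deficit of that run. Therefore

$$\rho_p\le\kappa_p+230\sqrt{LMN/t_p}$$

on the clean event. It follows that $\mathbb E\rho_p=O(\sqrt{MN}\,2^{-p/2})$ for all $-1\le p<H$.

The regret of a clean epoch is at most $t_p\kappa_p+200\sqrt{LMNt_p}+t_p\rho_{p-1}/8$. The expected regret of epoch $p$ is thus

$$O\big(L\sqrt{MN}\,2^{p/2}\big)=O\big(\sqrt{LMNt_p}\big).\tag{5}$$

These terms sum to $O(LM\sqrt N)$. The closing run starts with $\mathbb E\delta_0=\mathbb E\rho_{H-1}=O(\sqrt N)$, so (1) gives the second bound of the theorem.

For the first bound, if $T\le t_0$ then $\mathrm{RR}_T\le MT\le M\sqrt{48LT}$. Otherwise every epoch that begins has $t_p\le2T$, and (5) sums to $O(\sqrt{LMNT})$. The closing run begins only if $T\ge t_{H-1}\ge24LM$. In that case $LM\sqrt N=O(\sqrt{LMNT})$, and (1) completes the proof. $\square$

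## Appendix C: Proof of Lemma 2

We use two Chernoff bounds for a sum $Z$ of independent indicators. Each fails with probability at most $2e^{-L}$:

$$\tfrac12\mathbb EZ-L\le Z\le2\mathbb EZ+L,\tag{6}$$

$$|Z-\mathbb EZ|\le\sqrt{3Lm},\qquad\text{for a given } m\ge\max\{\mathbb EZ,3L\}.\tag{7}$$

We apply them $O(N^3)$ times, and we also require $\max_i\xi_i\le L$. Everything holds simultaneously with probability $1-O(N^3e^{-L})=1-O(N^{-2})$.

*Part 1.* Since $\sigma\xi_i\le\gamma/2$ and $\Delta\ge\gamma$, every good score exceeds every bad score by at least $\gamma/2>\sigma$. By (6), $|P_v|\le2N2^{-d}+L\le3N2^{-d}$. The number $X_v$ of good sensors in $P_v$ has mean $m_d$, so (7) gives

$$s_d\le X_v\le s_d+2r_d.\tag{8}$$

At the root, (8) holds because $X_v=s_0$. Hence $S_v$ is well defined and consists of good sensors.

For $d\ge1$, write $m=m_d$. Let $D_d$ be the $\lfloor2^d(m-14\sqrt{Lm})\rfloor$ sensors of highest score overall. This set is independent of the assignment to leaves. By (7), a node $v$ at depth $d$ satisfies

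$$|D_d\cap P_v|\ge m-14\sqrt{Lm}-1-\sqrt{3Lm}\ge s_d.$$

Its parent $u$ satisfies

$$|D_d\cap P_u|\le2m-28\sqrt{Lm}+\sqrt{6Lm}\le2m-16\sqrt{2Lm}-1\le s_{d-1}.$$

The first inequality gives $S_v\subseteq D_d\cap P_v$, and the second gives $D_d\cap P_u\subseteq S_u$. Thus $S_v\subseteq S_u$.

*Part 2.* Condition on the assignment to leaves. With sums over the good sensors of $P_v$, define

$$F(y)=\sum_i\mathbb P(\nu_i\le y)=\sum_i\min\{1,e^{(y-\mu_i)/\sigma}\}.$$

The function $F$ is positive, continuous, and strictly increasing until it reaches $X_v$. Almost surely, all these scores lie in the range where it increases strictly. For $x\ge0$,

$$F(y+x)\le e^{x/\sigma}F(y).\tag{9}$$

For integers $0\le a<b\le X_v$, let $Z_{ab}$ count the good sensors of $P_v$ with $F(\nu_i)\in(a,b]$. It is a sum of independent indicators with mean $b-a$. We apply (6) to every $Z_{ab}$, and the rest of the argument is deterministic.

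Exactly $X_v-s_d+1$ good sensors of $P_v$ have score at most $\theta_v$, and by (8) this number is at most $2r_d+1$. The lower bound on $Z_{0b}$ with $b=\lfloor F(\theta_v)\rfloor$ gives $b/2-L\le2r_d+1$, which is trivial if $b=0$. By (2), it follows that $F(\theta_v)\le5r_d$. For $0<x\le\sigma$, inequality (9) now yields

$$F(\theta_v+x)-F(\theta_v-x)\le\big(e^{x/\sigma}-e^{-x/\sigma}\big)F(\theta_v)\le12r_dx/\sigma.$$

The interval $[F(\theta_v-x),F(\theta_v+x)]$ therefore lies in some $(a,b]$ with $b-a\le12r_dx/\sigma+2$. By the upper bound on $Z_{ab}$, at most $24r_dx/\sigma+4+L$ good sensors of $P_v$ have scores within $x$ of $\theta_v$. No bad sensor does, and $L\ge4$. $\square$

## Appendix D: Proof of Lemma 3

Each sensor takes part in at most $2(J+1)\le2L$ calls, and each call has at most $L$ rounds. By Hoeffding's inequality, with probability at least $1-4NL^2e^{-2L}$, every estimate in every round $j$ is within $\beta_j$ of its score. Here we imagine each call run to completion. We work on this event.

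Consider a call Select$(P,s)$ by a team at depth $d$, and let $\theta$ be the $s$-th largest score in $P$. We claim that accepted sensors always have scores above $\theta$ and discarded sensors have scores below $\theta$. If this holds before round $j$, then $\theta$ is the $(s-|A|)$-th largest score in $C$. Hence $|\hat\theta-\theta|\le\beta_j$, and the margins of $2\beta_j$ preserve the claim.

A candidate that survives round $j$ has $|\nu_i-\theta|\le4\beta_j=\sigma2^{-j}$. The pool belongs to a node at depth $d$ or $d+1$, and $r_{d+1}\le r_d$. Also $L/2\le r_d2^{-j_d}\le L$. By Lemma 2, the number of survivors is at most

$$24r_d2^{-j}+2L=O(r_d2^{-j}).$$

After the last round there are $O(L)$ survivors, and only these can be misclassified.

Round $0$ uses $O(|P|L/\sigma^2)$ samples. The later rounds use

$$\sum_{j=1}^{j_d}O\Big(r_d2^{-j}\cdot\frac{L4^j}{\sigma^2}\Big)=O\Big(\frac{r_d^2}{\sigma^2}\Big)=O\Big(\frac{Lm_d}{\sigma^2}\Big)$$

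samples. The total is $O(N2^{-d}L^3/\gamma^2)$, divided among $f_d\ge r_d/3$ servers. Waiting and rounding add $O(Lf_d)=O(L^2m_d/r_d)$ slots. A team makes at most three calls, so it finishes by slot $\tau_d$ if $C_0$ is large enough. $\square$

## Appendix E: Proof of Theorem 2

If $M<2048L$, apply (1) with $\delta_0\le M$. Otherwise, suppose first that the conclusions of Lemmas 2 and 3 hold.

In each warm-up slot $t$, partition the servers into *units*. For $t\le u_J$, the units are all the teams. For $u_d<t\le u_{d-1}$, they are the spans at depth $d$ and the teams at smaller depths. By Lemma 2, the targets of the units partition the good sensors.

Call a server *misplaced* if it is in step 1 of Algorithm 4, or if it selects a sensor outside the target of its unit. The other servers select distinct good sensors, and each misplaced server collides with at most one of them. If $z$ servers are misplaced, at least $M-2z$ good sensors deliver their reward. The regret of the slot is then at most $2z$.

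We count the misplaced servers attributed to a node $v$ at depth $d$, summed over time.

- In step 1, the count is $f_d\tau_d$.
- In step 2, a selected sensor outside $A_v$ lies in $\hat S_v\setminus S_v$, in $S_{v'}\setminus\tilde S_{v'}$, or in $S_{v''}\setminus\tilde S_{v''}$. By Lemma 3, the count is $O(Ls_d)$.
- In step 3, there are $O(L)$ misplaced servers in each of at most $u_{d-1}=O(\tau_d+m_d)$ slots.

By (2), the three counts sum to

$$O(r_d\tau_d+Lm_d)=O(N2^{-d}L^3/\gamma^2).$$

There are $2^d$ nodes at depth $d$ and at most $L$ depths. The warm-up therefore has regret $O(NL^4/\gamma^2)$. It ends with $\delta_0=O(L)$, by Lemma 3 at the root.

The exceptional event has probability $O(N^{-2})$. On it, the warm-up costs at most $Mu_0=O(MNL^3/\gamma^2)$, and $\delta_0\le M$. Thus the expected regret of the warm-up is $O(NL^4/\gamma^2)$, and $\mathbb E\delta_0=O(L)$. The closing run uses fresh samples, so (1) applies conditionally on the warm-up. It adds $O(\Gamma\ln(NT)+ML^2)$. $\square$

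## Appendix F: Proof of Theorem 3

Let $w=\lceil\sqrt{M/\ln M}\rceil$. Under $\mathbb P_0$, a uniformly random set of $M$ sensors has rate $1$ and the rest have rate $0$. Define $\mathbb P_1$ in the same way with $M-w$ sensors of rate $1$.

*Comparing the two laws.* We claim that, for an absolute constant $K$, every event $\mathcal A$ that can be decided by adaptively reading at most $M$ rates satisfies

$$\mathbb P_1(\mathcal A)\le K\,\mathbb P_0(\mathcal A)+M^{-2}.\tag{10}$$

Pad the decision tree so that it reads exactly $M$ distinct rates. At a leaf with $a\ge1$ ones, the ratio of its probabilities under $\mathbb P_1$ and $\mathbb P_0$ is either zero or

$$\prod_{j=1}^w\frac{M-a-j+1}{M-j+1}\cdot\frac{M+j}{a+j}\le\Big(\frac{M-a}{a}\Big)^w.$$

This is bounded by an absolute constant when $a\ge M/2-2\sqrt{M\ln M}$ and $M$ is large. Under $\mathbb P_1$, the count $a$ is hypergeometric with mean $(M-w)/2$. By Hoeffding's inequality for sampling without replacement, it falls below that threshold with probability at most $M^{-2}$. This proves (10).

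*Choosing a slot.* Let $R$ be the expected regret under $\mathbb P_0$. We may assume $R\le M^{3/2}$. Fix all the algorithm's randomness at a value for which the expected regret is at most $R$. Under $\mathbb P_0$, the regret of a slot is the number of servers that earn nothing. Hence some slot $t$ has positive regret with probability at most $R/T$.

The actions of a component depend only on the rates that it has read. Put $h=\lfloor M/2\rfloor$. Call a component, and each of its servers, *long* if the component selects at least $h$ distinct sensors in slots $1,\dots,t$, and *short* otherwise.

*Many servers are long.* Let $Y$ be the number of long servers. Let $Z$ be the number of short servers that select a sensor of rate $0$ in slot $t$, plus the number of ordered pairs of distinct short servers that select the same sensor in that slot. At least $M-Y-Z$ servers select distinct sensors of rate $1$. Thus $Y+Z\ge w$ under $\mathbb P_1$.

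The sum $Y+Z$ consists of at most $2M^2$ indicators. Each is decided by simulating at most two components for at most $h$ reads each, so (10) applies to it. Moreover, $\mathbb E_0Z\le M^2R/T\le1$. Therefore

$$w\le K(\mathbb E_0Y+1)+2,$$

and $\mathbb E_0Y=\Omega(w)$.

*Long components are costly.* Reveal the new sensors selected by a component one at a time. Under $\mathbb P_0$, each of the first $h$ has rate $0$ with conditional probability at least $1/4$, and each such selection costs one unit of regret. There are at least $Y/q$ long components. Hence

$$R\ge\frac h4\cdot\frac{\mathbb E_0Y}{q}=\Omega\Big(\frac{M^{3/2}}{q\sqrt{\ln M}}\Big).$$

Some instance in the support of $\mathbb P_0$ has expected regret at least $R$, and every such instance has $\Delta=1$. $\square$
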